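# HOW FAR CAN NONLINEAR ESTIMATORS IMPROVE THE STOCHASTIC CONVERGENCE ORDER OF REGULARIZATION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider ill-posed linear systems with Gaussian white noise and a smoothness condition $x=Sw$ of order $p$, where the components of $w$ are independent with a known common distribution. For algebraically decaying singular values, no estimator improves on the optimal linear one by more than a constant factor, whatever the singular vectors and for every fixed distribution of finite variance. For faster decay, the linear order $p/(p+1)$ can be exceeded. We determine the best order over all singular vectors when the singular values decay like $\exp(-ak^\alpha)$ and the distribution has all moments, finitely many atoms, and otherwise an almost everywhere continuous density of mass $d$. For $\alpha<1$ this order is $p/(p+d^\alpha)$. For finitely supported distributions, the improvement sets in at the decay $\exp(-\exp(a\sqrt{\log k}))$. Scaled Pascal matrices provide an explicit example.

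**Key words.** regularization, ill-posed, Wiener filter, nonlinear estimation, order of convergence, lower bounds, information dimension

**AMS subject classifications.** primary 65J20; secondary 65F22, 62C10

## 1. Introduction.

In his tutorial on regularization, NEUMAIER [11] studies linear systems $Ax\approx y$ whose solution is smooth in the sense that $x=Sw$ with $SS^*=(A^*A)^p$. In the stochastic part of that paper, the components of $w$ and of the noise are uncorrelated, and $\Delta$ is the quotient of their standard deviations. The best linear estimator, a Wiener filter going back to BERTERO et al. [2], has the mean square error

$$\sum_k\frac{\Delta^2\sigma_k^{2p}}{\sigma_k^{2p+2}+\Delta^2},\tag{1}$$

where the $\sigma_k$ are the singular values of $A$. By Theorem 9.2 of [11], this is $O(\Delta^{2q})$ with $q=(p-e)/(p+1)$, independent of the dimension, whenever $\sum\sigma_k^{2e}<\infty$. For singular values that decay faster than every power of $k$, the resulting order is the familiar $p/(p+1)$.

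Formula (1) involves neither the distribution of $w$ nor the singular vectors of $A$. A nonlinear estimator can use both, and we ask how much can be gained in this way. We take the noise to be Gaussian and the components of $w$ to be independent and identically distributed, so that no gain can come from hidden relations among them.

For algebraic decay, the gain is at most a constant factor. For faster decay and suitable singular vectors, the order itself improves, by an amount that we compute exactly for mixtures of finitely many atoms and a sufficiently regular density. For example, let $p=1$ and $\sigma_k=2^{-k}$, and let each component of $w$ be zero with probability $5/6$ and Gaussian otherwise. Then the linear order is $1/2$. Some matrices with these singular values permit the order $\log3/\log4\approx0.79$, and none permits more.

Some cases without any gain in order are well understood. For Gaussian $w$, the Wiener filter is optimal among all estimators. For densities with finite Fisher information, the van Trees inequality (GILL & LEVIT [6]) shows that it is optimal up to a constant. DONOHO, LIU & MACGIBBON [5] prove a corresponding minimax result for boxes aligned with the singular vectors. These results do not cover distributions with atoms when the singular vectors are arbitrary. In the other direction, GRASMAIR, HALTMEIER & SCHERZER [7] obtain order one for solutions with finitely many nonzero coefficients, whereas here a positive fraction of the $w_j$ is nonzero.

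The closest work is that of WU & VERDÚ [13, 14]. For a mixed distribution, the mass $d$ of the continuous part is its Rényi information dimension. They show that $d$ is the threshold ratio of equations to unknowns above which the error is proportional to the noise level, both for optimal and for Gaussian random matrices. We borrow this way of counting unknowns. In our problem, however, the singular values are prescribed and tend to zero, and a single operator must serve all noise levels.

Section 2 states the main result. Section 3 gives a lower bound for arbitrary distributions, and Section 4 a sharper one in the presence of a continuous part. Section 5 constructs matrices that match these bounds in order, and Section 6 evaluates the orders. Finally, Section 7 finds the exact order for scaled Pascal matrices and finitely supported distributions.

## 2. The model and the main result.

To let $\Delta\to0$ in a fixed ill-posed problem, we work with infinite matrices. Let $A=U\Sigma V^*$ be a compact injective operator on real $\ell^2$, with $\Sigma=\operatorname{Diag}(\sigma_k)$ and $\sigma_1\ge\sigma_2\ge\dots>0$. We put $\sigma_0=\sigma_1$ and

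$$g_k=\log(1/\sigma_k).$$

Let $p>0$ satisfy $\sum\sigma_k^{2p}<\infty$, and let $S$ be any operator with $SS^*=(A^*A)^p$. The model is

$$y=Ax+\Delta\xi,\qquad x=Sw.\tag{2}$$

Here all $\xi_k$ and $w_j$ are independent, the $\xi_k$ are standard normal, and the $w_j$ have a distribution $\mu$ with mean zero and variance one. The series $Sw=\sum w_jSe_j$, where $e_j$ is the $j$th unit vector, converges almost surely and in mean square.

As in [11], $\langle\cdot\rangle$ denotes expectation. The smallest mean square error of any estimator is

$$\mathcal E(\Delta)=\big\langle\|x-\langle x\,|\,y\rangle\|^2\big\rangle.$$

The *order* of (2) is the supremum of all $q\ge0$ with $\mathcal E(\Delta)=O(\Delta^{2q})$ as $\Delta\to0$. Since $\mathcal E$ is bounded, such an estimate then holds for all $\Delta>0$. We write $q^*$ for the supremum of the order over all $A$ and $S$, when $p$, $\mu$ and the $\sigma_k$ are given.

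We call $\mu$ *mixed of dimension* $d\in[0,1]$ if it has moments of all orders and consists of finitely many atoms of total mass $1-d$ and a part of mass $d$ with an almost everywhere continuous density. Thus $d=0$ means finite support. The symbol $\asymp$ denotes equality up to constant factors, and $\sim$ means that the quotient tends to one. The letters $c,C$ denote positive constants that may change from line to line.

**THEOREM 2.1.**

(i) *Let $\sigma_k\asymp k^{-a}$ with $2ap>1$, and put $e=1/(2a)$. For every $\mu$, $A$ and $S$,*

$$\mathcal E(\Delta)\asymp\Delta^{2(p-e)/(p+1)}\quad\text{for }\Delta\le1,$$

*with constants independent of the singular vectors. The same holds for* (1).

(ii) *Let $g_k\sim ak^\alpha$ with $a,\alpha>0$, and let $\mu$ be mixed of dimension $d$. If $d=0$ then $q^*=1$. If $d>0$ then*

$$q^*=\frac p{p+d^\alpha}\quad\text{for }\alpha<1,\qquad q^*=\frac p{p+1}\quad\text{for }\alpha>1,$$

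*and for $\alpha=1$, $q^*$ is the unique solution $q\in(0,1)$ of*

$$1-d+d\exp(2aq)=\exp(2ap(1-q)).\tag{3}$$

(iii) *Let $g_k\sim\exp(a(\log k)^\alpha)$ with $a>0$ and $0<\alpha<1$. Then, for every $\mu$,*

$$q^*\le\frac p{p+\theta},\quad\text{where }\theta=\begin{cases}1&\text{if }\alpha<1/2,\\ \exp(-a^2/2)&\text{if }\alpha=1/2,\\0&\text{if }\alpha>1/2,\end{cases}$$

*and equality holds if $\mu$ has finite support.*

*In* (ii)*, and in* (iii) *for finite support, the order $q^*$ is attained by a symmetric positive definite $A$ with $S=A^p$.*

In (ii) and (iii), linear estimators have exactly the order $p/(p+1)$. Indeed, $\sum\sigma_k^{2e}<\infty$ for all $e>0$, while at $\Delta=\sigma_k^{p+1}$ the $k$th term of (1) equals $\frac12\Delta^{2p/(p+1)}$.

## 3. A lower bound for arbitrary distributions.

Our first bound compares the number of components of $x$ with variance above a level $\lambda$ with the information in the data. We measure the former by

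$$N(\lambda)=\operatorname{tr}SS^*(SS^*+\lambda I)^{-1}=\sum_k\frac{\sigma_k^{2p}}{\sigma_k^{2p}+\lambda},$$

and note that $N(\sigma_J^{2p})\ge J/2$. The latter is the mutual information $\mathcal I(\Delta)=\mathcal I(w;y)$, with natural logarithms. Since $(U^*Ax)_k$ has variance $\sigma_k^{2p+2}$, the bound for parallel Gaussian channels (see [4]) gives

$$2\mathcal I(\Delta)\le\sum_k\log(1+\sigma_k^{2p+2}/\Delta^2)<\infty.\tag{4}$$

Bounding Bayes risks through mutual information is a standard technique (see, e.g., [15]). We combine it with a reduction to random signs, as in [1].

**THEOREM 3.1.** *Let $\beta=\langle\min(1,(w_1-w_2)^2/4)\rangle>0$. For all $\lambda,\Delta>0$,*

$$\mathcal E(\Delta)\ge\lambda\big(\beta N(\lambda)-2\mathcal I(\Delta)\big).\tag{5}$$

*Proof.* We may generate $w$ from a pair $z=(w',w'')$ of independent copies and independent fair signs $\epsilon_j$ as

$$w=\tfrac12(w'+w'')+D\epsilon,\qquad D=\operatorname{Diag}\big(\tfrac12(w_j'-w_j'')\big).$$

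Almost surely, $SD$ has finite Frobenius norm. Revealing $z$ can only decrease the optimal error.

Put $\hat\epsilon=\langle\epsilon\,|\,y,z\rangle$ and $Q=\langle\hat\epsilon\hat\epsilon^*\,|\,z\rangle$. Pinsker's inequality and the independence of the signs give

$$\langle\operatorname{tr}Q\rangle=\sum_j\langle\hat\epsilon_j^2\rangle\le2\sum_j\mathcal I(\epsilon_j;y\,|\,z)\le2\mathcal I(\epsilon;y\,|\,z)\le2\mathcal I(\Delta).$$

Given $z$, the covariance matrix of $\epsilon-\hat\epsilon$ is $I-Q$. Hence the optimal error is $\operatorname{tr}K(I-Q)$, where $K=(SD)^*(SD)$. The matrix $F=K(K+\lambda I)^{-1}$ satisfies $0\le F\le I$ and $\lambda F\le K$, so that

$$\operatorname{tr}K(I-Q)\ge\lambda\operatorname{tr}F(I-Q)\ge\lambda(\operatorname{tr}F-\operatorname{tr}Q).$$

Finally, $X=S\min(D^2,I)S^*$ satisfies $X\le(SD)(SD)^*$ and $X\le SS^*$. Therefore

$$\operatorname{tr}F\ge\operatorname{tr}X(X+\lambda I)^{-1}\ge\operatorname{tr}X(SS^*+\lambda I)^{-1}.$$

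Since $\langle X\rangle=\beta SS^*$, the right hand side has expectation $\beta N(\lambda)$. □

For fast decay, (4) is too crude. But if the error is small at all noise levels, then a reduction of the noise can add only little information. The next proof uses this idea in a discrete form of the identity of GUO, SHAMAI & VERDÚ [8].

**COROLLARY 3.2.** *If $\mathcal E(\Delta)=O(\Delta^{2q})$ then $q\le1$. If moreover $0<q<1$, there is a constant $C$ such that, as $k\to\infty$,*

$$p(1-q)\,g_J\ge q\,g_k-O(1)\quad\text{for }J=\lceil Ckg_k\rceil.\tag{6}$$

*Proof.* The mean of four observations of $Ax$ with independent noise of level $\Delta$ is an observation of level $\Delta/2$. Condition on the first observation $y$, and compare the law of the other three with the law obtained when $Ax$ is replaced by $\langle Ax\,|\,y\rangle$. The mean relative entropy bounds their conditional information, whence

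$$\mathcal I(\Delta/2)-\mathcal I(\Delta)\le\frac3{2\Delta^2}\big\langle\|Ax-\langle Ax\,|\,y\rangle\|^2\big\rangle\le\frac32\Big(k+\sigma_{k+1}^2\frac{\mathcal E(\Delta)}{\Delta^2}\Big)\tag{7}$$

for every $k\ge0$. For the last step, estimate the first $k$ components of $U^*Ax$ by those of $U^*y$, and the others by those of $U^*A\langle x\,|\,y\rangle$.

If $q>1$, then (7) with $k=0$ shows that $\mathcal I(2^{-l})$ is bounded in $l$. By (5) with a small fixed $\lambda$, $\mathcal E(2^{-l})$ is then bounded away from zero, a contradiction.

Now let $0<q<1$, and let $\Delta=2^{-l}$ be the smallest power of two with $\Delta^{1-q}\ge\sigma_k$. Then $l=O(g_k)$. By (7), each of the $l$ halvings that lead from $1$ to $\Delta$ adds at most $O(k)$ to the information, so that $\mathcal I(\Delta)=O(kg_k)$. Thus $\beta J/2-2\mathcal I(\Delta)\ge1$ if $C$ is large. Now (5) with $\lambda=\sigma_J^{2p}$ gives

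$$\sigma_J^{2p}\le\mathcal E(\Delta)=O\big(\sigma_k^{2q/(1-q)}\big),$$

and (6) follows by taking logarithms. □

## 4. Distributions with a continuous part.

If $\mu$ has a continuous part, the components of $w$ drawn from it select a random set of columns of $S$. We show that, up to powers of $J$, the numerical rank of such a selection is smallest for a diagonal matrix. We write $B_{J,\delta}$ for a binomial random variable with $J$ trials and success probability $\delta$.

**LEMMA 4.1.** *Let $W\in\mathbb R^{J\times n}$ satisfy $WW^*=I$, and let $W_T$ arise by keeping each column independently with probability $\delta\in(0,1]$. For $1\le m\le J$, the matrix $W_TW_T^*$ has at least $m$ eigenvalues $\ge\delta^3/(18J^3)$ with probability at least $\frac12\Pr(B_{J,\delta}\ge m)$.*

*Proof.* Call a column $a_j$ *light* if $\|a_j\|^2\le\delta^2/(8J)$, and *heavy* otherwise. Since $\sum\|a_j\|^2=J$, at most $8J^2/\delta^2$ columns are heavy. Let $\Gamma$ be the sum of the $a_ja_j^*$ over the light columns that are kept. Then

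$$\big\langle\|\Gamma-\langle\Gamma\rangle\|_F^2\big\rangle\le\sum_{\text{light}}\|a_j\|^4\le\delta^2/8,$$

so that $\|\Gamma-\langle\Gamma\rangle\|\le\delta/2$ with probability at least $\frac12$.

Fix such a $\Gamma$. Let $X$ consist of the columns of $\Gamma^{1/2}$ and all heavy columns. It has at most $9J^2/\delta^2$ columns, and $XX^*\ge\frac\delta2I$. Following KNUTH [10], choose a $J\times J$ submatrix $X_0$ with determinant of largest modulus. By Cramer's rule, $X=X_0Y$ with $|Y_{ij}|\le1$. Hence $\|Y\|^2\le9J^3/\delta^2$, and all eigenvalues of $X_0^*X_0$ are at least $\delta^3/(18J^3)$.

Let $X_1$ arise from $X_0$ by deleting the heavy columns that are not kept. Then $X_1^*X_1$ obeys the same eigenvalue bound, and $X_1X_1^*\le W_TW_T^*$. Since the heavy columns are selected independently of $\Gamma$, the matrix $X_1$ has at least $m$ columns with probability at least $\Pr(B_{J,\delta}\ge m)$. □

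**THEOREM 4.2.** *Let $\mu$ be mixed of dimension $d$, and let $0<\delta<d$. There is a constant $c>0$, depending only on $\mu$ and $\delta$, such that for $1\le m\le J$ and $\Delta>0$,*

$$\mathcal E(\Delta)\ge\frac c{J^3}\Pr(B_{J,\delta}\ge m)\,\min\Big(\sigma_J^{2p},\frac{\Delta^2}{\sigma_m^2}\Big).\tag{8}$$

*Proof.* Let $f$ be the density of the continuous part, and put $f_b(t)=\inf_{|s-t|<b}f(s)$. By monotone convergence, $\int f_b\ge\delta$ for some $b>0$. The probability density $\varphi(t)=b^{-1}\cos^2(\pi t/2b)$ on $[-b,b]$ has Fisher information $\pi^2/b^2$, and $f_b*\varphi\le f$. Hence we may write

$$w_j=z_j+\chi_j\zeta_j.$$

Here the pairs $(z_j,\chi_j)$ are independent, $\chi_j\in\{0,1\}$ equals one with probability $\delta$, and the $\zeta_j$ have density $\varphi$ and are independent of each other and of the pairs.

The singular values of $S$ are the $\sigma_k^p$. Choose $n$ so large that the matrix formed by the first $n$ columns of $S$ has $J$ singular values $\ge\sigma_J^p/2$. Let the rows of $W$ be the corresponding right singular vectors. Then $\|Sh\|\ge\frac12\sigma_J^p\|Wh\|$ for $h\in\mathbb R^n$. We reveal all $z_j,\chi_j$ and the $\zeta_j$ with $j>n$. The remaining unknown is the vector $\zeta_T$, where $T=\{j\le n:\chi_j=1\}$.

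On the event of Lemma 4.1, there is an $m$-dimensional space of vectors $h$, supported on $T$, with

$$\|Sh\|^2\ge\frac{\delta^3}{72J^3}\sigma_J^{2p}\|h\|^2.$$

It contains a unit vector $h$ for which $Sh$ is orthogonal to the first $m-1$ columns of $V$. Thus $\|ASh\|\le\sigma_m\|Sh\|$.

We now use the van Trees argument [6]. Consider the joint density of $(\zeta_T,y)$, taken for $y$ relative to the law of pure noise. Let $L$ be its logarithmic derivative with respect to $\zeta_T$ in the direction $h$. Conditionally on what was revealed,

$$\langle L^2\rangle=\pi^2/b^2+\|ASh\|^2/\Delta^2,$$

and integration by parts gives $\langle(\hat x-x)L\rangle=Sh$ for every estimator $\hat x$ of finite error. By the Cauchy–Schwarz inequality, the conditional error is at least

$$\frac{\|Sh\|^2}{\pi^2/b^2+\|ASh\|^2/\Delta^2}\ge\Big(\frac{72\pi^2J^3}{b^2\delta^3\sigma_J^{2p}}+\frac{\sigma_m^2}{\Delta^2}\Big)^{-1}.$$

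Multiplication by the probability of the event gives (8). □

**COROLLARY 4.3.** *If, in addition, $\mathcal E(\Delta)=O(\Delta^{2q})$ with $0<q\le1$, then*

$$\sigma_J^{2p(1-q)}\big\langle\sigma_{B_{J,\delta}}^{-2q}\big\rangle=O(J^4).\tag{9}$$

*Proof.* The choice $\Delta=\sigma_J^p\sigma_m$ in (8) gives

$$\Pr(B_{J,\delta}=m)\,\sigma_J^{2p(1-q)}\sigma_m^{-2q}\le CJ^3$$

for $1\le m\le J$. For $m=0$ the left hand side is bounded. Now sum over $m$. □

## 5. Choosing the singular vectors.

We now show that the necessary condition (9) is almost sufficient. In this section, $\mu$ is mixed of dimension $d$, and

$$g_k/\log k\to\infty.\tag{10}$$

Thus $\sum\sigma_k^\eta<\infty$ and $k=O(\sigma_k^{-\eta})$ for every $\eta>0$. We write $P_k$ for the projection onto the first $k$ coordinates.

The idea is to let each $w_j$ enter all earlier singular components of $x$, with a weight just below $\sigma_j^p$. This does not change the size of its contribution to $x$, but it makes $w_j$ visible in the accurately measured part of the data.

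Let $E$ be a strictly upper triangular matrix whose entries $E_{kj}$ ($k<j$) are independent and uniformly distributed on $[-j^{-2},j^{-2}]$. Put

$$G=I+E,\qquad R=\Sigma^{-p}G\Sigma^p.$$

Since $\|R-I\|_F^2\le\|E\|_F^2\le\sum_{j\ge2}j^{-3}<\frac14$, both $G$ and $R$ have norm at most $\frac32$ and an inverse of norm at most $2$. Gram–Schmidt orthogonalization of the rows of $R$ gives $R=LV^*$, with orthogonal $V$ and lower triangular $L$ and $L^{-1}$. We define

$$A=V\Sigma V^*,\qquad S=A^p.\tag{11}$$

The construction involves neither $\mu$ nor $\Delta$. The first lemma allows us to work with $R$ in place of $V^*$.

**LEMMA 5.1.** *If $D=\operatorname{Diag}(a_k)$ with $a_k$ decreasing to zero, then*

$$\tfrac12\|DV^*h\|\le\|DRh\|\le\tfrac32\|DV^*h\|\quad\text{for }h\in\ell^2.$$

*Proof.* Since $P_kL=P_kLP_k$ and $P_kL^{-1}=P_kL^{-1}P_k$, the assertion holds for $D=P_k$. The general case follows from $\|Dz\|^2=\sum_k(a_k^2-a_{k+1}^2)\|P_kz\|^2$. □

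**Patterns.** Fix positive integers $t_J$, which count spare equations, with

$$t_J\to\infty,\qquad\frac{t_Jg_J}{J\log J}\to\infty.\tag{12}$$

A *pattern* $\kappa$ of length $J$ assigns to each $j\le J$ either an atom $\kappa_j$ of $\mu$ or the label *free*. If it has $s$ free positions, we put

$$M(\kappa)=\min(J,\,s+1+t_J).$$

Let $H(\kappa,w)\subseteq\mathbb R^J$ be spanned by the $e_j$ at the free positions and the vector $\sum\sigma_j^p(w_j-\kappa_j)e_j$, summed over the other positions. Its dimension is at most $s+1$. Let $\gamma_J=\gamma_J(G,w)$ be the largest number $\le\frac12$ such that

$$\|P_{M(\kappa)}Gh\|\ge\gamma_J\|h\|\quad\text{for all patterns }\kappa\text{ of length }J\text{ and all }h\in H(\kappa,w).\tag{13}$$

The following covering argument is of the kind used for embeddings in [9] and for compressed sensing in [14].

**LEMMA 5.2.** *There is a constant $C$, depending only on the number of atoms, such that for every fixed $w$,*

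$$\Pr(\gamma_J<\varepsilon)\le(CJ^3)^J\varepsilon^{t_J}\quad\text{for }0<\varepsilon\le\tfrac1{12}.$$

*Proof.* Fix a pattern, and write $M=M(\kappa)$. If $M=J$ then $\|P_MGh\|=\|Gh\|\ge\frac12\|h\|$ for $h\in\mathbb R^J$. Hence we may assume $M=s+1+t_J<J$.

Let $h\in\mathbb R^J$ be a fixed unit vector. Since $\|P_MGh\|\ge\|P_Mh\|-\frac12$, the event $\|P_MGh\|\le3\varepsilon$ is impossible unless $\|P_Mh\|\le\frac34$. In that case $|h_j|\ge1/(2\sqrt J)$ for some $j$ with $M<j\le J$. Given all columns of $E$ except the $j$th, the first $M$ components of $Gh$ are independent and uniformly distributed on intervals of length at least $J^{-5/2}$. Thus

$$\Pr(\|P_MGh\|\le3\varepsilon)\le(6\varepsilon J^{5/2})^M.$$

The unit sphere of $H(\kappa,w)$ has an $\varepsilon$-net of at most $(3/\varepsilon)^{s+1}$ points. If $\|P_MGh\|<\varepsilon$ somewhere on the sphere, then $\|P_MGh\|\le3\varepsilon$ at a point of the net. This has probability at most $(18J^{5/2})^J\varepsilon^{t_J}$. With $\nu$ atoms there are $(\nu+1)^J$ patterns, and the lemma follows. □

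**THEOREM 5.3.** *Assume* (10) *and* (12)*, and let $M_J=\min(J,B_{J,d}+1+t_J)$. If $0<\bar q<1$ and*

$$\sup_J\ \sigma_J^{2p(1-\bar q)}\big\langle\sigma_{M_J}^{-2\bar q}\big\rangle<\infty,\tag{14}$$

*then, for almost every $E$, the problem defined by* (11) *has order at least $\bar q$.*

*Proof.* It suffices to prove $\mathcal E(\Delta)=O(\Delta^{2q})$ almost surely for each fixed $q\in(0,\bar q)$. Define $r$ by $\frac1r+\frac q{2\bar q}=\frac12$, and write $[X]_r=\langle|X|^r\rangle^{1/r}$. After changing finitely many $t_J$, we may assume that $t_J\ge4r$ for all $J$.

*Step 1: choice of $E$.* Put $K_J=\max(12,(CJ^3)^{J/t_J})$. By Lemma 5.2, $\Pr(\gamma_J^{-1}>vK_J)\le v^{-t_J}$ for $v\ge1$. Hence the mean of $\gamma_J^{-2r}$ over $E$ and $w$ is at most $2K_J^{2r}$. By (12), $\log K_J=o(g_J)$. Thus $\sum_J\sigma_J^\eta\gamma_J^{-2r}$ has a finite mean for every $\eta>0$. By Fubini's theorem, almost every $E$ satisfies

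$$[\gamma_J^{-1}]_{2r}\le C_\eta\sigma_J^{-\eta}\quad\text{for all }J\text{ and all }\eta>0,\tag{15}$$

where the expectation is over $w$ only. We fix such an $E$.

*Step 2: comparison with a second solution.* Given $y$, draw $w'$ from the conditional distribution of $w$, independently of $w$. Then $(w',y)$ and $(w,y)$ have the same distribution. With $x'=Sw'$, we have

$$2\mathcal E(\Delta)=\langle\|x-x'\|^2\rangle,\qquad A(x-x')=\Delta(\xi'-\xi),\tag{16}$$

where $\xi'$ is again standard white noise.

Put $u=\Sigma^p(w-w')$. If $\sum a_k^2<\infty$, Lemma 5.1 extends by truncation to $h=w-w'$, since all series involved converge almost surely. As $\Sigma^pR=G\Sigma^p$, the choices $a_k=\sigma_k^p$ and $a_k=\sigma_k^{p+1}/k$ give

$$\|x-x'\|\le2\|Gu\|\le3\|u\|,\qquad\|\operatorname{Diag}(\sigma_k/k)Gu\|\le\Delta Z,\tag{17}$$

where $Z=\frac32\|\operatorname{Diag}(1/k)V^*(\xi'-\xi)\|$. All moments of $Z$ are bounded independently of $\Delta$. In particular, $\|P_MGu\|\le MZ\Delta/\sigma_M$ for every $M$.

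Let $\kappa$ be the pattern of length $J$ that records the atoms among $w_1',\dots,w_J'$ and is free elsewhere. Then $P_Ju\in H(\kappa,w)$. Moreover, $M(\kappa)$ is distributed like $M_J$, and we denote it by $M_J$ from now on. With $\tau_J=\|u-P_Ju\|$, we get from (13)

$$\gamma_J\|P_Ju\|\le JZ\Delta/\sigma_{M_J}+\tfrac32\tau_J.$$

Since $\gamma_J\le\frac12$, this implies

$$\|u\|\le\gamma_J^{-1}\big(JZ\Delta/\sigma_{M_J}+2\tau_J\big).\tag{18}$$

With $\gamma_0=\frac12$ and $M_0=0$, (18) also holds for $J=0$.

*Step 3: balancing the two terms.* Put $X_J=\sigma_J^{p(1-q)}\sigma_{M_J}^{-q}$. Let $n\ge1$ be the first index with $\sigma_n^p\sigma_{M_n}\le\Delta$. Then $\sigma_n^p\le\Delta^qX_n$. If $n>1$, the minimality of $n$ also gives $\Delta/\sigma_{M_{n-1}}\le\Delta^qX_{n-1}$. Using (18) with $J=n-1$, we find

$$\|u\|\le\Delta^q\sum_{J\ge1}X_JY_J,\qquad Y_J=\frac{JZ}{\gamma_J}+\frac{2\tau_{J-1}}{\gamma_{J-1}\sigma_J^p}.$$

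Since $\mu$ has all moments,

$$[\tau_{J-1}]_{2r}\le C\sum_{j\ge J}\sigma_j^p\le C_\eta\sigma_J^{p-\eta}\quad\text{for }0<\eta<p.$$

Together with (15) and the Cauchy–Schwarz inequality, this shows that $[Y_J]_r\le C_\eta\sigma_J^{-\eta}$ for every $\eta>0$, uniformly in $\Delta$. By (14), $[X_J]_{2\bar q/q}\le C\sigma_J^{p(1-q/\bar q)}$. Hölder's inequality now gives

$$\langle\|u\|^2\rangle^{1/2}\le C_\eta\Delta^q\sum_J\sigma_J^{p(1-q/\bar q)-\eta}.$$

The sum is finite for small $\eta$, and the theorem follows from (16) and (17). □

## 6. The order of convergence.

We can now prove Theorem 2.1.

**Proof of (i).** Put $n=\Delta^{-1/(a(p+1))}\ge1$. By (4),

$$2\mathcal I(\Delta)\le n\int_0^\infty\log\big(1+Ct^{-2a(p+1)}\big)\,dt=C_1n.$$

With $J=\lceil4C_1n/\beta\rceil$ and $\lambda=\sigma_J^{2p}$, Theorem 3.1 gives

$$\mathcal E(\Delta)\ge C_1n\sigma_J^{2p}\ge c\,n^{1-2ap}.$$

On the other hand, $\mathcal E(\Delta)$ is bounded by (1), and (1) is bounded by

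$$\sum_{k\le n}\Delta^2\sigma_k^{-2}+\sum_{k>n}\sigma_k^{2p}\le Cn^{1-2ap}.$$

Since $n^{1-2ap}=\Delta^{2(p-e)/(p+1)}$, this proves (i). □

**Proof of (ii).** The choice $t_J=\lceil J/\log(2J)\rceil$ satisfies (12), and $t_J=o(J)$. Let $B=B_{J,\delta}$, and let $M$ be either $B$ or $\min(J,B+1+t_J)$. In both cases $g_M=aB^\alpha+o(J^\alpha)$, uniformly in the value of $B$. Hence

$$\Lambda(q,\delta):=\lim_{J\to\infty}\frac{\log\langle\sigma_M^{-2q}\rangle}{2g_J}=\lim_{J\to\infty}\frac{\log\langle\exp(2aqB^\alpha)\rangle}{2aJ^\alpha}.$$

Clearly $\Lambda(q,0)=0$. For $\delta>0$,

$$\Lambda(q,\delta)=\begin{cases}q\delta^\alpha&\text{if }\alpha<1,\\ \frac1{2a}\log(1-\delta+\delta\exp(2aq))&\text{if }\alpha=1,\\ q&\text{if }\alpha>1.\end{cases}$$

Indeed, for $\alpha<1$, the values with $|B-\delta J|>\eta J$ are negligible, since their probability is at most $2\exp(-2\eta^2J)$. For $\alpha=1$ we have the binomial generating function. For $\alpha>1$, the value $B=J$, of probability $\delta^J$, determines the limit.

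If $\Lambda(\bar q,d)<p(1-\bar q)$ then (14) holds. By Theorem 5.3, the order of (11) is therefore almost surely at least the unique solution $q\in(0,1]$ of

$$\Lambda(q,d)=p(1-q).\tag{19}$$

Conversely, let $\mathcal E(\Delta)=O(\Delta^{2q})$ with $q>0$ for some $A$ and $S$. Then $q\le1$ by Corollary 3.2, which settles the case $d=0$. If $d>0$, then (9) gives $\Lambda(q,\delta)\le p(1-q)$ for $0<\delta<d$, and by continuity for $\delta=d$. Thus $q^*$ is the solution of (19), which has the stated values. □

**Proof of (iii).** If $\log J=\log k\pm(1+o(1))\log g_k$, the mean value theorem gives

$$\log(g_J/g_k)=\pm(1+o(1))\,a^2\alpha(\log k)^{2\alpha-1}+o(1).\tag{20}$$

For the $J$ of (6), we therefore have $g_k/g_J\to\theta$. Hence $\mathcal E(\Delta)=O(\Delta^{2q})$ with $0<q<1$ implies $p(1-q)\ge q\theta$. Together with $q^*\le1$, this proves $q^*\le p/(p+\theta)$.

If $\mu$ has finite support, we take $t_J=\lceil J(\log J)^2/g_J\rceil$ for large $J$. Then (10) and (12) hold, and $M_J=1+t_J$ for large $J$. By (20) with the lower sign, $g_{M_J}/g_J\to\theta$. Thus (14) holds whenever $\bar q\theta<p(1-\bar q)$, and (11) almost surely has the order $p/(p+\theta)$. □

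The proof explains the three cases in (ii). For $\alpha<1$, only the typical fraction $d$ of continuous components matters. For $\alpha>1$, the mean square error is dominated by the rare vectors $w$ whose leading components are almost all continuous. For geometric decay the two effects compete, and (3) expresses their balance.

## 7. An explicit example.

The improvement also occurs for a familiar ill-conditioned test matrix. For $0<\omega<1$, consider the *scaled Pascal matrix*

$$A_{ij}=\binom{i+j}i\rho^{i+j}\quad(i,j\ge0),\qquad\rho=\frac\omega{1+\omega^2}<\frac12.\tag{21}$$

We identify a vector $h$ with the power series $h(z)=\sum h_jz^j$. By the binomial series,

$$(Ah)(z)=\frac{h(\phi(z))}{1-\rho z},\qquad\phi(z)=\frac\rho{1-\rho z}.\tag{22}$$

The function $b(z)=(z-\omega)/(1-\omega z)$ satisfies $b\circ\phi=\omega^2b$. It follows that the orthogonal basis $b(z)^k/(1-\omega z)$, $k\ge0$, consists of eigenvectors with eigenvalues $(1+\omega^2)\omega^{2k}$. Thus $A$ is positive definite with geometric decay, and linear estimators have the order $p/(p+1)$.

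The $n$th iterate $\phi_n$ of $\phi$ has nonnegative Taylor coefficients, and $b(\phi_n(1))=\omega^{2n}$. Hence its maximal modulus on the unit circle is

$$r_n=\phi_n(1)=\frac{\omega+\omega^{2n}}{1+\omega^{2n+1}}.$$

**THEOREM 7.1.** *Let $A$ be given by* (21)*, let $p$ be a positive integer and $S=A^p$, and let $\mu$ have finite support. Then the order of* (2) *is exactly*

$$q_0=\frac{\log r_p}{\log r_{p+1}}>\frac p{p+1}.$$

*Proof.* For fixed $n\ge1$, iteration of (22) gives

$$\|A^nh\|^2\asymp\int_{|z|=1}|h(\phi_n(z))|^2\,|dz|.$$

Since $r_n<1$, this extends to bounded sequences $h$.

Let $\mathcal F$ be the set of power series with nonzero constant term all of whose coefficients are differences of two (possibly equal) atoms. It is compact under locally uniform convergence in the unit disc. For small $\eta>0$, we have $|\phi_n|\ge r_n-\eta$ on an arc around $z=1$. The integral of $|f\circ\phi_n|^2$ over this arc is continuous in $f\in\mathcal F$ and positive by the identity theorem. Hence it is bounded away from zero, and

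$$c_\eta(r_n-\eta)^j\le\|A^n(z^jf)\|\le Cr_n^j\quad\text{for }f\in\mathcal F,\ j\ge0.\tag{23}$$

Every nonzero difference $w-w'$ of two sequences of atoms has the form $z^jf$ with $f\in\mathcal F$. For $0<q<q_0$, choose $\eta$ with $(r_{p+1}-\eta)^q\ge r_p$. Then (23) gives

$$\|x-x'\|\le C\|A(x-x')\|^q.\tag{24}$$

Now choose $w'$ as in (16). Since $\|x-x'\|$ is bounded, Hölder's inequality in the eigenbasis shows that, for every $t>0$,

$$\|A(x-x')\|^{1+t}\le C\|A^{1+t}(x-x')\|=C\Delta\|A^t(\xi'-\xi)\|.$$

The last norm has moments bounded independently of $\Delta$. Thus $\mathcal E(\Delta)=O(\Delta^{2q/(1+t)})$, and the order is at least $q_0$.

For the converse, take $\Delta=\|A^{p+1}e_j\|$ and reveal all components of $w$ except $w_j$. It remains to estimate $w_j$ from one observation with standard normal noise, which leaves a mean square error $c>0$ independent of $j$. By (23) with constant $f$,

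$$\mathcal E(\Delta)\ge c\|A^pe_j\|^2\ge c_\eta(r_p-\eta)^{2j},\qquad\Delta\le Cr_{p+1}^j.$$

Letting $j\to\infty$ and then $\eta\to0$ shows that the order is at most $q_0$.

Finally, put $s=\exp(-t)$ and $\ell(t)=\log\frac{\omega+s}{1+\omega s}$. Then $\ell(0)=0$, and

$$\ell''(t)=\frac{\omega s}{(\omega+s)^2}-\frac{\omega s}{(1+\omega s)^2}>0\quad\text{for }t>0.$$

Strict convexity gives $\log r_p<\frac p{p+1}\log r_{p+1}<0$, whence $q_0>p/(p+1)$. □

For $\rho=\frac13$ we have $r_1=\frac12$, $r_2=\frac25$ and $r_3=\frac5{13}$. If $w$ consists of random signs, the order rises from $1/2$ to about $0.756$ for $p=1$, and from $2/3$ to about $0.959$ for $p=2$.

By (22), this example is a problem of analytic continuation, for which the linear order is the one associated with the three circles theorem (cf. TREFETHEN [12]). That series with restricted coefficients cannot be too small on an arc is a classical theme; see BORWEIN & ERDÉLYI [3].

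**Limitations.** The number $q^*$ is a best case over the singular vectors. For diagonal $A$ and $S=A^p$, the converse argument in the last proof shows that the order never exceeds $p/(p+1)$. Our estimator is the conditional mean, which uses $\mu$, $p$ and $\Delta$, and we make no claim about the cost of computing it. Finally, part (ii) of Theorem 2.1 does not cover distributions with a singular continuous part.

## REFERENCES

[1] M. Aizenman, F. Germinet, A. Klein and S. Warzel, *On Bernoulli decompositions for random variables, concentration bounds, and spectral localization*, Probab. Theory Related Fields 143 (2009), pp. 219–238.

[2] M. Bertero, C. De Mol and G. A. Viano, *The stability of inverse problems*, in Inverse Scattering Problems in Optics, H. P. Baltes, ed., Springer, Berlin 1980, pp. 161–214.

[3] P. Borwein and T. Erdélyi, *Littlewood-type problems on subarcs of the unit circle*, Indiana Univ. Math. J. 46 (1997), pp. 1323–1346.

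[4] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, Hoboken 2006.

[5] D. L. Donoho, R. C. Liu and B. MacGibbon, *Minimax risk over hyperrectangles, and implications*, Ann. Statist. 18 (1990), pp. 1416–1437.

[6] R. D. Gill and B. Y. Levit, *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound*, Bernoulli 1 (1995), pp. 59–79.

[7] M. Grasmair, M. Haltmeier and O. Scherzer, *Sparse regularization with $\ell^q$ penalty term*, Inverse Problems 24 (2008), 055020.

[8] D. Guo, S. Shamai and S. Verdú, *Mutual information and minimum mean-square error in Gaussian channels*, IEEE Trans. Inform. Theory 51 (2005), pp. 1261–1282.

[9] B. R. Hunt and V. Yu. Kaloshin, *Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces*, Nonlinearity 12 (1999), pp. 1263–1275.

[10] D. E. Knuth, *Semi-optimal bases for linear dependencies*, Linear and Multilinear Algebra 17 (1985), pp. 1–4.

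[11] A. Neumaier, *Solving ill-conditioned and singular linear systems: A tutorial on regularization*, SIAM Review 40 (1998), pp. 636–666.

[12] L. N. Trefethen, *Quantifying the ill-conditioning of analytic continuation*, BIT 60 (2020), pp. 901–915.

[13] Y. Wu and S. Verdú, *MMSE dimension*, IEEE Trans. Inform. Theory 57 (2011), pp. 4857–4879.

[14] Y. Wu and S. Verdú, *Optimal phase transitions in compressed sensing*, IEEE Trans. Inform. Theory 58 (2012), pp. 6241–6263.

[15] A. Xu and M. Raginsky, *Information-theoretic lower bounds on Bayes risk in decentralized estimation*, IEEE Trans. Inform. Theory 63 (2017), pp. 1580–1600.
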